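# EIGENVALUES OF THE SECOND DERIVATIVES OF CONVEX FUNCTIONS AND COMPACTNESS OF THE RESOLVENT

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the proper l.s.c. convex functions $\phi$ on an infinite-dimensional separable Hilbert space whose second derivative in Kato's sense, wherever it exists, has $k$th min–max value at least $\lambda_k$. Here $0\le\lambda_1\le\lambda_2\le\cdots$ is a given sequence. We show that $\partial\phi$ has compact resolvent for all such $\phi$ if and only if $\sum\lambda_k/k^2=\infty$. We also give sharp bounds for the widths of bounded sublevel sets and, when $\lambda_k=k^\alpha$, for their metric entropy.

## 1. Introduction

Throughout, $H$ is a real, separable, infinite-dimensional Hilbert space, and $\phi:H\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous (l.s.c.). Kato [9] attached a second derivative $Q_{x,y}$ to each point $(x,y)$ of a dense subset of the graph of $\partial\phi$. This operator may be unbounded and multi-valued, but he proved that it is self-adjoint. We ask what the spectra of the operators $Q_{x,y}$ say about the nonlinear operator $\partial\phi$.

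When $\phi$ is quadratic, $(I+\partial\phi)^{-1}$ is compact exactly when the spectrum consists of eigenvalues tending to infinity, and their growth determines the size of the sublevel sets. For general $\phi$, suppose that the $k$th eigenvalue of every $Q_{x,y}$ is at least $\lambda_k$. Nothing is assumed about how the eigenvectors depend on $(x,y)$. Must the resolvent be compact?

We prove that the answer is affirmative precisely when $\sum\lambda_k/k^2=\infty$. For the growth $\lambda_k=k^{2/d}$ of the eigenvalues of a Laplacian in dimension $d$, three cases occur.

- If $d=1$, the $\varepsilon$-entropy of a sublevel set is $O(\varepsilon^{-1})$, as in the quadratic case.
- If $d=2$, the sublevel sets are still compact, but the largest possible order of the entropy is $\varepsilon^{-4}$, against $\varepsilon^{-2}$ in the quadratic case.
- If $d\ge3$, compactness can fail.

Earlier work is discussed in Remark 5.1.

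## 2. Preliminaries

For $\mu>0$ put
$$J_\mu=(I+\mu\partial\phi)^{-1},\qquad \phi_\mu(u)=\min_{x\in H}\Big\{\phi(x)+\frac1{2\mu}|x-u|^2\Big\}.$$
The map $J_\mu$ is nonexpansive and the minimum is attained at $J_\mu u$. Moreover $\nabla\phi_\mu=(I-J_\mu)/\mu$, and $\phi_\mu\uparrow\phi$ as $\mu\downarrow0$ (see [6]). A map is *compact* if it sends bounded sets to relatively compact sets. We write $D(\phi)=\{\phi<\infty\}$.

Let $E$ be the set of **all** pairs $(x,y)$ with $y\in\partial\phi(x)$ for which
$$\Delta_{x,y,t}(h)=t^{-2}\big(\phi(x+th)-\phi(x)-t\langle y,h\rangle\big)$$
converges in the sense of Mosco, as $t\downarrow0$, to a function of the form
$$q_{x,y}(h)=\begin{cases}\frac12|(Q^0)^{1/2}h|^2,&h\in D((Q^0)^{1/2}),\\ +\infty,&\text{otherwise,}\end{cases}$$
where $Q^0$ is a positive self-adjoint operator in a closed subspace $Y$ of $H$. The second derivative is $Q_{x,y}=\partial q_{x,y}$. Its resolvent $(I+\mu Q_{x,y})^{-1}$ equals $(I+\mu Q^0)^{-1}$ on $Y$ and vanishes on $Y^\perp$.

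We use two known facts.

**(A)** If $J_\mu$ has a bounded linear Gâteaux derivative at $u$, then $(x,y)=(J_\mu u,\nabla\phi_\mu(u))$ belongs to $E$, and $J_\mu'(u)=(I+\mu Q_{x,y})^{-1}$. This is the proof in [9, §4], applied to $\mu\phi$.

**(B)** A Lipschitz map $H\to H$ has such a derivative almost everywhere with respect to every nondegenerate Gaussian measure ([11]; see also [2, Chapter 6]).

For $(x,y)\in E$, define the min–max values
$$\lambda_k(Q_{x,y})=\inf_{\dim V=k}\ \sup_{h\in V,\,|h|=1}2q_{x,y}(h)\in[0,+\infty].$$
If $Q^0$ has compact resolvent, these are its eigenvalues in increasing order, followed by $+\infty$ when $\dim Y<\infty$. For a bounded positive self-adjoint operator $W$, put
$$s_k(W)=\sup_{\dim V=k}\ \min_{h\in V,\,|h|=1}\langle Wh,h\rangle .$$
The spectral theorem gives
$$s_k\big((I+\mu Q_{x,y})^{-1}\big)=\big(1+\mu\lambda_k(Q_{x,y})\big)^{-1}.\tag{2.1}$$

The size of a bounded set $K\subset H$ will be measured in two ways. Its Kolmogorov widths are
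$$d_n(K)=\inf_{\dim L\le n}\ \sup_{x\in K}\operatorname{dist}(x,L),$$
where $L$ runs over linear subspaces. They tend to zero if and only if $K$ is relatively compact. Its $\varepsilon$-entropy is $\log\mathcal N(K,\varepsilon)$, where $\mathcal N(K,\varepsilon)$ is the least number of closed balls of radius $\varepsilon$ that cover $K$.

## 3. Main results

Fix real numbers $0\le\lambda_1\le\lambda_2\le\cdots$. Let $\mathcal F(\lambda)$ be the class of proper l.s.c. convex functions on $H$ such that
$$\lambda_k(Q_{x,y})\ge\lambda_k\qquad\text{for all }(x,y)\in E\text{ and all }k\ge1,\tag{3.1}$$
and put
$$S_n=\sum_{k=1}^n\frac{\lambda_k}{k^2}.$$

**Theorem 1.** *The map $(I+\partial\phi)^{-1}$ is compact for every $\phi\in\mathcal F(\lambda)$ if and only if $\sum_{k=1}^\infty\lambda_k/k^2=\infty$.*

The partial sums of this series govern the widths.

**Theorem 2.** (i) *Let $\phi\in\mathcal F(\lambda)$, and let $K$ be a nonempty bounded convex set on which $\phi$ is bounded. Then*
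$$d_{16n}(K)^2\,S_n\le128\,\big(\sup_K\phi-\inf_K\phi\big)\qquad(n\ge1).$$

(ii) *If $\lambda_1>0$, there is $\phi\in\mathcal F(\lambda)$ such that $K=D(\phi)$ is bounded, $0\le\phi\le1$ on $K$, and*
$$d_n(K)^2\,S_{8n}\ge\tfrac1{16}\qquad(n\ge1).$$

If $\lambda_1>0$, every $\phi\in\mathcal F(\lambda)$ is bounded below, and
$$K_\phi=\{x:\phi(x)\le\inf\phi+1\}$$
is bounded (see §5).

**Theorem 3.** *Let $\lambda_k=k^\alpha$ with $\alpha>0$. There are constants $c,C>0$, depending only on $\alpha$, for which the following hold.*

(i) *If $\alpha>1$, then $\log\mathcal N(K_\phi,\varepsilon)\le C\varepsilon^{-2/\alpha}$ for all $\phi\in\mathcal F(\lambda)$ and $0<\varepsilon\le1$. Some $\phi\in\mathcal F(\lambda)$ satisfies $\log\mathcal N(K_\phi,\varepsilon)\ge c\,\varepsilon^{-2/\alpha}$ for all small $\varepsilon$.*

(ii) *If $\alpha=1$, both assertions of* (i) *hold with $\varepsilon^{-4}$ in place of $\varepsilon^{-2/\alpha}$.*

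(iii) *If $\alpha<1$, some $\phi\in\mathcal F(\lambda)$ satisfies $\mathcal N(K_\phi,\varepsilon)=\infty$ for all small $\varepsilon$.*

**Remark.** For $\phi(x)=\frac12\sum k^\alpha x_k^2$, the set $K_\phi$ is an ellipsoid. Its widths have order $n^{-\alpha/2}$ and its entropy has order $\varepsilon^{-2/\alpha}$, for every $\alpha>0$. For $\alpha>1$, nonlinearity therefore costs a factor $\sqrt n$ in the widths and only a constant factor in the entropy. At $\alpha=1$ the entropy exponent jumps from $2$ to $4$.

## 4. Proofs of Theorems 1 and 2

Put
$$\bar\lambda_n=\frac1n\sum_{k=1}^n\lambda_k,\qquad \tau_n(\mu)=\sum_{k=1}^n\frac1{1+\mu\lambda_k}.$$
The sequence $\bar\lambda_n$ is nondecreasing. Our first lemma turns (3.1) into inequalities on every finite-dimensional affine subspace.

**Lemma 4.1.** *Let $\phi\in\mathcal F(\lambda)$ and $a\in H$. Let $V$ be a subspace of dimension $n\ge1$, with orthogonal projection $P$.*

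(i) *The Lipschitz vector field $v\mapsto PJ_\mu(a+v)$ on $V$ has divergence at most $\tau_n(\mu)$ almost everywhere.*

(ii) *The mean of $\phi(a+z)$ over the sphere $\{z\in V:|z|=r\}$ is at least $\phi(a)+\frac12\bar\lambda_nr^2$.*

**Proof.** (i) Apply (B) and Fubini's theorem to a product of nondegenerate Gaussian measures on $V$ and $V^\perp$. For a dense set of $a\in H$, the map $J_\mu$ is then Gâteaux differentiable at almost every point of $a+V$. At such a point, (A) and (2.1) show that the $k$th largest eigenvalue of $PJ_\mu'|_V$ is at most $(1+\mu\lambda_k)^{-1}$. This proves (i) for these $a$.

If $a_\nu\to a$, the corresponding vector fields converge uniformly. The inequality passes to the limit in the sense of distributions, so it holds for every $a$.

(ii) By (i), the Laplacian of $v\mapsto\phi_\mu(a+v)$ on $V$ is at least
$$\frac{n-\tau_n(\mu)}\mu=\sum_{k=1}^n\frac{\lambda_k}{1+\mu\lambda_k}.$$
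Since $\phi\ge\phi_\mu$, the mean value inequality for subharmonic functions bounds the mean of $\phi$ from below by
$$\phi_\mu(a)+\frac{r^2}{2n}\sum_{k=1}^n\frac{\lambda_k}{1+\mu\lambda_k}.$$
Let $\mu\downarrow0$. □

Next we pass from spheres to parallelepipeds.

**Lemma 4.2.** *Let $\phi\in\mathcal F(\lambda)$. Suppose that each of $v_1,\dots,v_m\in H$ is at distance at least $\rho>0$ from the span of the others, and that $f(t)=\phi(a+\sum t_iv_i)$ is finite on $[-1,1]^m$. Then, for $1\le k\le m$,*
$$\max_{t\in\{-1,1\}^m}f(t)\ge\phi(a)+\tfrac12\rho^2\bar\lambda_k(m-k).$$

**Proof.** By convexity, the left side is the maximum of $f$ on the cube. So we may assume $\bar\lambda_k>0$. Fix $0<\theta<\rho^2\bar\lambda_k$. A finite convex function on a cube is upper semicontinuous [13, Theorem 10.2]. Hence $f(t)-\frac\theta2|t|^2$ attains its maximum at some $t^*$.

Let $\Gamma=\{i:|t_i^*|<1\}$ and $n=\#\Gamma$. We claim that $n<k$. Assume $n\ge1$, and let $V$ be the span of $\{v_i:i\in\Gamma\}$. The coordinates of $z\in V$ in this basis are $\langle b_i,z\rangle$, where $b_i\in V$ and $|b_i|\le1/\rho$. With $x^*=a+\sum t_i^*v_i$, maximality gives
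$$\phi(x^*+z)\le\phi(x^*)+\theta\sum_{i\in\Gamma}t_i^*\langle b_i,z\rangle+\frac\theta2\sum_{i\in\Gamma}\langle b_i,z\rangle^2$$
for small $z\in V$.

Average over a small sphere of radius $r$ in $V$. The linear term disappears, and the mean of $\langle b_i,z\rangle^2$ is $|b_i|^2r^2/n$. Lemma 4.1(ii) yields $\bar\lambda_n\le\theta/\rho^2<\bar\lambda_k$, which proves the claim.

Consequently $|t^*|^2\ge m-k$, and
$$f(t^*)\ge f(0)+\tfrac\theta2|t^*|^2\ge\phi(a)+\tfrac\theta2(m-k).$$
Let $\theta\uparrow\rho^2\bar\lambda_k$. □

The following construction supplies the nonquadratic examples in Theorems 2 and 3. We write $a\otimes a$ for the operator $h\mapsto\langle a,h\rangle a$.

**Lemma 4.3.** *Let $\lambda_1>0$, and let $H$ be the orthogonal sum of finite-dimensional subspaces $H_j$. Let $(a_i)$ be a bounded family, indexed by a disjoint union of finite sets $\Gamma_j$, with $a_i\in H_j$ for $i\in\Gamma_j$. Let $w_i:[0,1]\to(0,\infty)$ be upper semicontinuous, with $\int_0^1ds/w_i(s)\le1$. Put*
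$$\Pi=\Big\{p=(p_i):p_i\ge0,\ \sum p_i\le1\Big\}.$$
*Suppose that for each $p\in\Pi$ the operator*
$$W_p=\sum_iw_i(p_i)\,a_i\otimes a_i$$
*is bounded and satisfies $s_k(W_p)\le1/\lambda_k$ for all $k$. Then there is $\phi\in\mathcal F(\lambda)$ such that $D(\phi)$ is bounded and contains every $a_i$, and $0=\phi(0)\le\phi\le1$ on $D(\phi)$.*

**Proof.** Let $\psi_i(r)=\int_0^r(r-s)\,ds/w_i(s)$. This is a convex $C^1$ function on $[0,1]$ with $\psi_i(0)=0$ and $0\le\psi_i'\le1$. Define
$$\Psi(p)=\sum\psi_i(p_i),\qquad Ap=\sum p_ia_i,\qquad \phi(x)=\inf\{\Psi(p):p\in\Pi,\ Ap=x\}.$$
In the product topology, $\Pi$ is compact and $\Psi:\Pi\to[0,1]$ is l.s.c. The map $A$ is continuous into the weak topology, because it is bounded and each of its $H_j$-components is continuous. Thus the infimum is attained when it is finite, and $\phi$ has weakly compact sublevel sets. It is convex and has the stated domain and bounds. It remains to check (3.1).

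Let $(x,y)\in E$, and choose $p$ with $Ap=x$ and $\Psi(p)=\phi(x)$. Then $p$ minimizes $\Psi-\langle y,A\,\cdot\,\rangle$ on $\Pi$. Differentiating along segments, by dominated convergence, gives
$$\sum_i\psi_i'(p_i)(p_i'-p_i)\ge\langle y,A(p'-p)\rangle\qquad(p'\in\Pi).\tag{4.1}$$

Let $|h|=1$ and $q_{x,y}(h)<\infty$. Mosco convergence provides $t_\nu\downarrow0$ and $h_\nu\to h$ with $\Delta_{x,y,t_\nu}(h_\nu)\to q_{x,y}(h)$. Choose a minimizer $p^\nu$ for $x+t_\nu h_\nu$, and put $\eta_i^\nu=(p_i^\nu-p_i)/t_\nu$. By (4.1),
$$\Delta_{x,y,t_\nu}(h_\nu)\ge t_\nu^{-2}\sum_i\big[\psi_i(p_i^\nu)-\psi_i(p_i)-\psi_i'(p_i)(p_i^\nu-p_i)\big]\ge\sum_i\frac{(\eta_i^\nu)^2}{2w_i^\nu},$$
where $w_i^\nu$ is the maximum of $w_i$ between $p_i$ and $p_i^\nu$.

Each $w_i$ is bounded, so along a subsequence $\eta_i^\nu\to\eta_i$ for every $i$. In particular $p_i^\nu\to p_i$. Upper semicontinuity and Fatou's lemma give
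$$\sum_i\frac{\eta_i^2}{w_i(p_i)}\le2q_{x,y}(h).$$
Since $\Gamma_j$ is finite, the $H_j$-component of $h$ is $\sum_{i\in\Gamma_j}\eta_ia_i$. Therefore
$$1=\sum_i\eta_i\langle a_i,h\rangle\le\big(2q_{x,y}(h)\big)^{1/2}\langle W_ph,h\rangle^{1/2}.$$
Every $k$-dimensional subspace contains a unit vector $h$ with $\langle W_ph,h\rangle\le1/\lambda_k$. For this vector $2q_{x,y}(h)\ge\lambda_k$, as required. □

**Proof of Theorem 2.** (i) We may assume $d=d_{16n}(K)>0$. Fix $0<\delta<d$. Choose an integer $r\ge0$ with $n\le2^r<2n$, and put $N=8\cdot2^r$. Let $\omega$ be the supremum of the $N$-dimensional volumes of the parallelepipeds spanned by $N$ vectors of $K$. Then $0<\omega<\infty$.

Choose $x_1,\dots,x_N\in K$ spanning a volume greater than $\omega\delta/d$. Let $L_i$ be the span of the vectors other than $x_i$, and let $\omega_i$ be the $(N-1)$-dimensional volume of their parallelepiped. Since $\dim L_i\le16n$, replacing $x_i$ by arbitrary points of $K$ shows that $\omega\ge d\,\omega_i$. Hence
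$$\operatorname{dist}(x_i,L_i)>\delta\qquad(1\le i\le N).\tag{4.2}$$

We now halve this set of points repeatedly, raising the value of $\phi$ at the barycenter each time. Suppose that $8l$ points remain, with barycenter $a$. Arrange them in pairs $(z_i,z_i')$ and put
$$v_i=\frac{z_i-z_i'}{8l}\qquad(1\le i\le4l).$$
Each point $a+\sum\pm v_i$ is the barycenter of $4l$ points, one from each pair, and so lies in $K$. By (4.2), Lemma 4.2 applies with $m=4l$, $k=2l$ and $\rho=\delta/(8l)$. As $\bar\lambda_{2l}\ge\lambda_l/2$, one of these barycenters $a'$ satisfies
$$\phi(a')-\phi(a)\ge\frac12\cdot\frac{\delta^2}{64l^2}\cdot\frac{\lambda_l}2\cdot2l=\frac{\delta^2}{128}\cdot\frac{\lambda_l}{l}\ge\frac{\delta^2}{128}\sum_{l/2<k\le l}\frac{\lambda_k}{k^2}.$$
Keep the corresponding $4l$ points. Doing this for $l=2^r,2^{r-1},\dots,1$ and adding, we obtain
$$\sup_K\phi-\inf_K\phi\ge\frac{\delta^2}{128}S_n .$$
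Let $\delta\uparrow d$.

(ii) Let $(e_i)$ be an orthonormal basis. With the convention $1/0=\infty$, put
$$\kappa_i(s)=\lambda_{2\min\{i,\lceil1/s\rceil\}},\qquad w_i=\frac{8S_{4i}}{\kappa_i},\qquad a_i=\frac{e_i}{\sqrt{8S_{4i}}}.$$
The function $\kappa_i$ is positive and l.s.c. on $[0,1]$, and
$$\int_0^1\kappa_i(s)\,ds=\sum_{l=2}^i\frac{\lambda_{2l}}{l(l-1)}+\frac{\lambda_{2i}}i\le8S_{2i}+8(S_{4i}-S_{2i})=8S_{4i}.$$
So the $w_i$ are admissible in Lemma 4.3.

The operator $W_p$ is diagonal, with entries $1/\kappa_i(p_i)\le1/\lambda_1$. An entry can exceed $1/\lambda_k$ only if $i<k/2$ or $p_i>2/k$. Each of these conditions holds for fewer than $k/2$ indices. Thus $s_k(W_p)\le1/\lambda_k$, and Lemma 4.3 provides $\phi$.

If $\dim L\le n$, then $\sum_{i\le2n}\operatorname{dist}(e_i,L)^2\ge n$. Hence $\operatorname{dist}(a_i,L)^2\ge1/(16S_{8n})$ for some $i\le2n$. □

**Proof of Theorem 1.** Suppose that $S_n\to\infty$, and let $\phi\in\mathcal F(\lambda)$. For a fixed $x_0\in D(\phi)$ we have $\phi(J_1u)\le\phi(x_0)+\frac12|u-x_0|^2$. So $J_1$ maps each bounded set into a set of the form
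$$K=\{x:|x|\le R,\ \phi(x)\le R\}.$$
Since $\phi$ has a continuous affine minorant, it is bounded on $K$. Theorem 2(i) shows that $K$ is relatively compact.

Suppose now that the series converges. Apply Theorem 2(ii) to the sequence $(\lambda_k+1)$. We obtain $\phi\in\mathcal F(\lambda)$ whose domain $K$ is bounded but not relatively compact, with $0\le\phi\le1$ on $K$. For $x\in K$,
$$|x-J_\mu x|^2\le2\mu,\qquad J_\mu x=J_1\big(J_\mu x+\mu^{-1}(x-J_\mu x)\big).$$
If $J_1$ were compact, the identity would make each $J_\mu(K)$ relatively compact. The inequality would then make $K$ totally bounded, a contradiction. □

**Remark 4.1.** (1) For the sufficiency in Theorem 1, it is enough to assume (3.1) at the points $(x,y)\in E$ with $x$ in one open ball $O$ that meets $D(\phi)$. Indeed, $J_\mu\to I$ uniformly on any closed finite-dimensional disc in $O\cap D(\phi)$. For small $\mu$, a neighborhood of this disc in $H$ is therefore mapped into $O$, and the proof of Lemma 4.1(ii) applies to the disc. This gives Theorem 2(i) for $K\subset O$. A homothety centered in $O\cap D(\phi)$ carries any bounded part of a sublevel set into such a $K$.

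(2) It is not enough to assume (3.1) on some dense subset of the graph. Let $F\subset[1,2]$ be closed, nowhere dense and of positive measure, and let $\beta(t)=\int_0^t1_F$. The map $u\mapsto(\beta(u_i))$ on $\ell^2$ is a nonexpansive gradient of a convex function, so it is the resolvent of a subdifferential. It is not compact. Yet its Gâteaux derivative vanishes on the dense set where no $u_i$ lies in $F$, and there all the $\lambda_k(Q_{x,y})$ are infinite.

(3) Theorem 1 has no counterpart for general smooth Lipschitz maps. Let $\chi$ be smooth, with $\chi(0)=1$ and $\chi=0$ on $[1/4,\infty)$. The map $u\mapsto\sum_i\chi(|u-e_i|^2)e_i$ fixes every $e_i$, although its derivative has rank at most one everywhere.

## 5. Proof of Theorem 3

Let $\lambda_1>0$ and $\phi\in\mathcal F(\lambda)$. For $n=1$, Lemma 4.1(ii) reads
$$\frac{\phi(x)+\phi(x')}2\ge\phi\Big(\frac{x+x'}2\Big)+\frac{\lambda_1}8|x-x'|^2.$$
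Fixing $x'\in D(\phi)$ and using an affine minorant, we see that $\phi$ is bounded below. The same inequality gives $(\operatorname{diam}K_\phi)^2\le8/\lambda_1$.

The upper estimates come from a bound that holds for any such sequence $\lambda$.

**Lemma 5.1.** *Let $\lambda_1>0$, $\phi\in\mathcal F(\lambda)$, $n\ge1$ and $d_n(K_\phi)<\varepsilon$. Then*
$$\log\mathcal N(K_\phi,8\varepsilon)\le516\sum_{k=1}^n\log\Big(1+\frac1{\varepsilon^2\lambda_k}\Big).$$

**Proof.** Write $K=K_\phi$. Choose an $n$-dimensional subspace $V$ whose orthogonal projection $P$ satisfies $|x-Px|\le\varepsilon$ on $K$. Fix $\rho\ge\varepsilon$, and put
$$\mu=\rho^2,\qquad\sigma^2=\rho^2/\tau_n(\rho^2).$$
Let $g$ be a standard Gaussian vector in $V$. For $x\in K$, put $u=Px+\sigma g$ and $\hat x=J_\mu u$.

Since $(u-\hat x)/\mu\in\partial\phi(\hat x)$, we have $\langle u-\hat x,x-\hat x\rangle\le\mu(\phi(x)-\phi(\hat x))\le\mu$. It follows that
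$$|x-\hat x|^2\le\mu+\langle x-Px,x-\hat x\rangle+\sigma\langle g,\hat x-x\rangle .$$
The middle term on the right is at most $\frac12\rho^2+\frac12|x-\hat x|^2$. By Gaussian integration by parts and Lemma 4.1(i), the last term has expectation at most $\sigma^2\tau_n(\mu)=\rho^2$. Hence
$$\mathbb E|x-\hat x|^2\le5\rho^2.\tag{5.1}$$

Now let $x_1,\dots,x_M\in K$ have mutual distances greater than $8\rho$, and lie within $16\rho$ of a point $x_0\in H$. Let $\gamma_i$ be the law of $Px_i+\sigma g$. The sets
$$A_i=\{v\in V:|J_\mu v-x_i|\le4\rho\}\qquad(1\le i\le M)$$
are disjoint, and $\gamma_i(A_i)\ge\frac12$ by (5.1). The Cauchy–Schwarz inequality gives
$$\frac14\le\gamma_0(A_i)\int\Big(\frac{d\gamma_i}{d\gamma_0}\Big)^2d\gamma_0=\gamma_0(A_i)\,e^{|P(x_i-x_0)|^2/\sigma^2}\le\gamma_0(A_i)\,e^{256\tau_n(\rho^2)}.$$
Summing over $i$, we get $M\le4e^{256\tau_n(\rho^2)}$. Taking a maximal separated set in each ball of a cover, we conclude that
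$$\mathcal N(K,8\rho)\le4e^{256\tau_n(\rho^2)}\,\mathcal N(K,16\rho).$$

If $\rho^2\lambda_1\ge1/8$, then $\mathcal N(K,8\rho)=1$. Otherwise $\tau_n(\rho^2)\ge8/9$, so $\log4\le2\tau_n(\rho^2)$. Iterating over $\rho=2^j\varepsilon$ gives
$$\log\mathcal N(K,8\varepsilon)\le258\sum_{j\ge0}\tau_n(4^j\varepsilon^2).$$
The assertion follows because, for $s>0$,
$$\sum_{j\ge0}\frac1{1+4^js}\le\frac1{1+s}+\int_0^\infty\frac{dt}{1+4^ts}\le2\log\Big(1+\frac1s\Big).\qquad\square$$

For the lower estimate at $\alpha=1$, we need many well separated vectors, only a few of which have a large projection on any one subspace.

**Lemma 5.2.** *Let $j$ be a sufficiently large integer, $n=2^j$ and $M=2^{j^2}$. Let $T$ be the diagonal operator on $\mathbb R^n$ with entries $(j^2+l)^{-1}$, $1\le l\le n$. Then $j/2\le\operatorname{tr}T\le j$, and there are $g_1,\dots,g_M\in\{-1,1\}^n$ such that:*

(a) *$|T^{1/2}(g_i-g_{i'})|^2\ge j/2$ whenever $i\ne i'$;*

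(b) *for every $k$ and every orthogonal projection $P$ of rank $k$, at most $n^3$ indices satisfy $|Pg_i|^2>9(k+j^2)$.*

**Proof.** We have $\operatorname{tr}T=j\log2+O(\log j)$, which gives the trace bounds. Choose the $g_i$ independently and uniformly.

The quantity in (a) is a sum of independent variables with values in $[0,4/(j^2+l)]$. Its mean is $2\operatorname{tr}T\ge j$, and $\sum_l(j^2+l)^{-2}\le j^{-2}$. By Hoeffding's inequality, (a) fails with probability at most $M^2e^{-j^4/32}$, which tends to zero.

Fix $P$ of rank $k$, and let $\xi$ be an independent standard Gaussian vector in $\mathbb R^n$. Since $\cosh t\le e^{t^2/2}$,
$$\mathbb E\,e^{|Pg_i|^2/4}=\mathbb E\,e^{\langle g_i,P\xi\rangle/\sqrt2}\le\mathbb E\,e^{|P\xi|^2/4}=2^{k/2}.$$
So $|Pg_i|^2>4(k+2j^2)$ has probability at most $e^{-2j^2}$. The probability that this happens for at least $n^3$ indices is at most
$$(Me^{-2j^2})^{n^3}\le e^{-j^2n^3}.$$

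By comparison of volumes, the set of all orthogonal projections contains a $1/n$-net, in operator norm, with at most $(1+2n)^{n^2}\le e^{2n^3}$ elements. With probability tending to one, every member of the net has fewer than $n^3$ exceptional indices. Two projections within distance $1/n$ have the same rank, and their values of $|Pg_i|^2=\langle Pg_i,g_i\rangle$ differ by at most $1$. Since $4(k+2j^2)+1\le9(k+j^2)$, this proves (b). □

**Proof of Theorem 3.** *Upper estimates.* If $\alpha>1$, Theorem 2(i) gives $d_n(K_\phi)\to0$. The sum in Lemma 5.1 is at most
$$\int_0^\infty\log(1+\varepsilon^{-2}t^{-\alpha})\,dt=C\varepsilon^{-2/\alpha}.$$
If $\alpha=1$, then $S_m\ge\log m$, so Theorem 2(i) gives $d_n(K_\phi)<\varepsilon$ for $n=16\lceil e^{129/\varepsilon^2}\rceil$. The sum in Lemma 5.1 is then at most $\varepsilon^{-2}(1+\log n)\le C\varepsilon^{-4}$. In both cases, replace $\varepsilon$ by $\varepsilon/8$.

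*Lower estimates for $\alpha\ne1$.* If $\alpha>1$, take $\phi(x)=\frac12\sum k^\alpha x_k^2$. Then $K_\phi$ contains a ball of radius $2\varepsilon$ in a subspace of dimension $n=\lfloor(2\varepsilon)^{-2/\alpha}\rfloor$. Hence $\mathcal N(K_\phi,\varepsilon)\ge2^n$. If $\alpha<1$, the sums $S_n$ are bounded, and (iii) follows from Theorem 2(ii).

*Lower estimate for $\alpha=1$.* Fix $j_0\ge3$ such that Lemma 5.2 holds for $j\ge j_0$. Identify $H$ with the orthogonal sum of the spaces $H_j=\mathbb R^{2^j}$, $j\ge j_0$. In $H_j$ take $n$, $M$, $T$ and the vectors $g_i$ from that lemma, and index the vectors by a set $\Gamma_j$. For $i\in\Gamma_j$, put
$$b_i=j^{-1/2}T^{1/2}g_i,\qquad a_i=\frac{b_i}{9\sqrt{7j}},$$
$$r_j(s)=\min\{s,n^{-5}\}+M^{-2},\qquad w_i(s)=7j\big(s+j\,r_j(s)\big).$$
Then $|b_i|\le1$ and $r_j\le2n^{-5}$. Also
$$\int_0^1\frac{ds}{w_i(s)}\le\frac1{7j}\Big(\frac1j\int_0^{n^{-5}}\frac{ds}{s+M^{-2}}+\int_{n^{-5}}^1\frac{ds}s\Big)\le\frac1{7j}\Big(\frac{2\log M}j+5\log n\Big)\le1.$$

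We verify the spectral hypothesis of Lemma 4.3. For $p\in\Pi$ we have $81W_p=W'+W''$, where
$$W'=\sum_ip_i\,b_i\otimes b_i,\qquad W''|_{H_j}=T^{1/2}R_jT^{1/2},\qquad R_j=\sum_{i\in\Gamma_j}r_j(p_i)\,g_i\otimes g_i .$$
Since $\operatorname{tr}W'\le1$, we have $s_l(W')\le1/l$.

To estimate $W''$, put $m_j=\sum_{i\in\Gamma_j}p_i+2^{1-j}$, so that $\sum_jm_j\le2$. Let $P$ project onto the span of $k$ leading eigenvectors of $R_j$. Separating the exceptional indices in Lemma 5.2(b), and using $|g_i|^2=n$ for them, we find
$$k\,s_k(R_j)\le\sum_{i\in\Gamma_j}r_j(p_i)|Pg_i|^2\le9(k+j^2)\Big(\sum_{i\in\Gamma_j}p_i+\frac1M\Big)+\frac2n\le9(k+j^2)m_j .$$
As $s_k(T)=(k+j^2)^{-1}$, the product inequality for singular values gives
$$s_{2k-1}(T^{1/2}R_jT^{1/2})\le s_k(T)\,s_k(R_j)\le\frac{9m_j}k\qquad(2k-1\le n).$$
Thus, for $t>0$, the $j$th block of $W''$ has at most $18m_j/t$ eigenvalues that are at least $t$. Summing over $j$ shows that $W''$ is compact and $s_l(W'')\le36/l$.

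It follows that $s_{2l-1}(W'+W'')\le37/l$, and so
$$s_k(W_p)\le\frac{74}{81k}\le\frac1k .$$
Lemma 4.3 now gives $\phi\in\mathcal F(\lambda)$ such that $K_\phi=D(\phi)$ contains every $a_i$.

By Lemma 5.2(a), the $2^{j^2}$ points $a_i$ with $i\in\Gamma_j$ have mutual distances greater than $1/(34\sqrt j)$. For small $\varepsilon$, take $j=\lfloor(68\varepsilon)^{-2}\rfloor$. No ball of radius $\varepsilon$ contains two of these points. Therefore
$$\log\mathcal N(K_\phi,\varepsilon)\ge j^2\log2\ge c\,\varepsilon^{-4}.\qquad\square$$

**Remark 5.1.** (1) The second derivative of [9] was studied further by Do [7] in reflexive spaces, and by Borwein and Noll [5], who compared it with pointwise second-order expansions. Wang [15] has recently shown that a continuous convex function on a separable space of martingale type 2 has such expansions on a dense set. These works concern existence and calculus. We know of no earlier result that deduces compactness from lower bounds on the spectra of these derivatives alone. For general maps it is classical that compactness of the derivatives does not imply compactness of the map (see, e.g., [4]), and Remark 4.1(3) is an example of this kind.

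(2) The closest geometric results concern convex sets rather than functions. Pukhov [12] compared Kolmogorov widths in Hilbert space with the radii of inscribed finite-dimensional balls. Milman and Pisier [10] estimated entropy from the volumes of finite-dimensional projections. The critical example in both settings is the ball of $\ell^1$, which is related to the simplex in Lemma 4.3. A single use of Lemma 4.2 is likewise a comparison in one dimension, and it gives compactness only when $\sup\lambda_k/k=\infty$. The series in Theorem 1 arises because the increments of $\phi$ add up over all dimensions. It covers, for instance, $\lambda_k=k/\log(k+2)$.

(3) Several devices in the proofs are borrowed. In finite dimensions, Lemma 4.1(ii) is the familiar relation between partial sums of Hessian eigenvalues and subharmonicity on planes; see [8]. The choice of points in (4.2) is Auerbach's maximal volume argument. Partial rounding in a cube and repeated halving come from discrepancy theory; compare [1]. Lemma 5.1 combines Stein's integration by parts [14] with the relation between estimation and local entropy due to Le Cam and Birgé [3].
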